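# Client drift condenses in the classifier of a deep network, and partial variance reduction moves it one layer down

Claude

*Autonomous unpublished manuscript*

## Abstract

On label-skewed data, federated training is observed to learn good features and a biased classifier. Correcting client drift in the classifier alone is observed to increase the drift of the feature layers. We prove both effects for ReLU networks of any depth and any sufficiently large width. We study minimizers of the objective whose stationary points are the fixed points of FedProx and of the proximal form of partial variance reduction (FedPVR).

For depth $L$, local step $\tau$ and small weight decay $\lambda$, there is a transition at $\tau\asymp\lambda^{L-1}$. Above it, the classifier's share of the drift tends to one and the shared features become exact. The server's logits are wrong by an explicit constant vector that does not depend on $\tau$. If the classifier is corrected, the drift moves to the preceding layer, grows by an explicit factor, and leaves the same error. For two-layer linear networks, FedProx converges to these minimizers from every full-rank initialization.

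## 1. Introduction

In federated learning, clients train copies of a model on their own data and a server averages the results [2]. When the data differ, the copies move apart. This client drift is commonly restrained by a proximal term [3] or cancelled by control variates [4].

In deep networks, drift is not spread evenly. Li, Schmidt, Alstrøm and Stich [1] measured it layer by layer under label skew and found it concentrated in the classifier. Their algorithm, FedPVR, therefore keeps control variates only for the last layers. They also found that this correction makes the feature layers drift more. Several other methods rest on the same premise that the features are sound and only the classifier needs repair [5, 6, 7].

Convergence bounds do not explain these observations. The bound in [1] takes the heterogeneity of the uncorrected layers as an input, and does not say why any layer should carry more of it than another. We derive the location of the drift from the architecture and the label proportions. Our contributions are as follows.

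- We prove that the drift of a deep ReLU network condenses in the classifier, and we determine its size and the limiting server model (Theorem 1).
- We prove that correcting the classifier moves the drift to the preceding layer and strictly increases it, without changing the limiting server model (Theorem 1).
- We show that the transition between agreeing and fully personalized clients occurs at the same scale $\tau\asymp\lambda^{L-1}$ for every choice of corrected layers, unless all layers are corrected (Theorem 2).
- We give results for local minimizers at any depth, and a global convergence theorem for two linear layers (Theorem 3).

The results concern proximal local training on population losses. We do not prove them for FedAvg with explicit SGD steps. For depth three or more, we locate the drift at global minimizers and near-minimizers, and we do not prove that training reaches these points.

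## 2. Related work

### 2.1 Federated learning

The closest theoretical result is due to Collins et al. [8]. They prove that suitably initialized FedAvg recovers a shared subspace in two-layer linear regression, where the hidden width equals the dimension of that subspace. Our networks are deep, nonlinear and over-parameterized, and any of their layers could express the differences between clients. To our knowledge, no earlier result determines which layer does so.

Wide networks have also been studied in the lazy regime, where the features hardly move [12]. The objective we use is known. It describes the fixed points of FedProx [9], and it is the objective of L2GD [10] and pFedMe [11]. That label skew shifts the Bayes logits by a constant is classical [18] and underlies logit calibration [19].

### 2.2 Variance reduction

SCAFFOLD [4] and FedDyn [17] correct all parameters, and FedPVR [1] corrects a subset. Recent work gives sharp rates under Hessian similarity [13, 14], restricts updates to subspaces [15], and relates the failures of SCAFFOLD to the edge of stability [16]. The convergence analyses assume global smoothness, which excludes the growth of the weights that drives our results.

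### 2.3 Weight decay in homogeneous networks

We use several known ideas:

- balancing layer norms by the AM–GM inequality [20];
- the factorized form of the nuclear norm [22];
- the preference of deep networks for low-dimensional signals [21];
- certifying optimality with an unused neuron [23];
- escaping suboptimal limits from a non-degenerate initialization [24].

The new ingredient is a sharp bound on how disagreement between clients propagates through a nonlinear network, together with its equality case (Lemmas 4 and 5).

## 3. Method

### 3.1 Problem statement

There are $N$ clients and $M$ classes, and $\operatorname{avg}_i$ denotes the mean over clients. Class $j$ has input distribution $P_j$ on $\mathbb R^n$, the same for all clients. Client $i$ draws label $j$ with probability $\pi_{ij}>0$. Put $\bar\pi=\operatorname{avg}_i\pi_i$ and $P=\sum_j\bar\pi_jP_j$. Both $\mathbb E$ and convergence in probability refer to $z\sim P$.

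A model $x=(W_1,\dots,W_L)$ with $L\ge2$ computes the logits

$$
g(x;z)=W_L[\sigma(W_{L-1}[\cdots\sigma(W_1[z])\cdots])].
$$

Here $[h]=(h,1)$, so the last column of each $W_l$ is a bias. The activation is $\sigma(t)=\max(t,\gamma t)$ with $\gamma\in[0,1]$, which covers ReLU, leaky ReLU and linear networks. Let $f_i$ be the expected cross-entropy of client $i$, and let $f=\operatorname{avg}_if_i$. Matrix norms are Frobenius norms unless marked otherwise.

| Notation | Meaning |
|---|---|
| $x=(W_l)_l$, $\;y_i=(W_{l,i})_l$ | server and client models |
| $\tau$, $\lambda>0$ | local step and weight decay |
| $D_l=\operatorname{avg}_i\Vert W_{l,i}-W_l\Vert^2$ | drift of layer $l$ |
| $\Pi$ | projection of $\mathbb R^M$ onto $\mathbf 1^\perp$ |

Define

$$
b_i=\Pi\log(\pi_i/\bar\pi),\qquad \bar b=\operatorname{avg}_ib_i,\qquad \delta_i=b_i-\bar b,\qquad \Sigma=\operatorname{avg}_i\delta_i\delta_i^\top,
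$$

where the ratio and logarithm are entrywise. If $g^*$ denotes the centered Bayes logits of the pooled data, then those of client $i$ are $g^*+b_i$. We use two measures of label skew:

$$
s_F=(\operatorname{tr}\Sigma)^{1/2},\qquad s_*=\operatorname{tr}\Sigma^{1/2}.
$$

### 3.2 Motivation

Proximal training charges $1/(2\tau)$ per unit of drift, and weight decay charges $\lambda/2$ per unit of squared weight. Realizing the offsets $\delta_i$ with the output biases therefore costs order $1/\tau$.

A deep network has a cheaper option. A shared chain of neurons with weights $a$ produces the constant $a^{L-1}$, and client $i$ can read it with weights $\delta_i/a^{L-1}$. For the best $a$, the cost has order $(\lambda^{L-1}/\tau)^{1/L}$. This vanishes with $\lambda$, however small $\tau$ is.

Every layer can act as the reader at a cost of the same order, so the location of the drift is decided by constants. Below the drifting layer, one neuron carries the constant. Above it, the network must carry a signal that distinguishes the clients. This favours the last layer.

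The difficulty is to exclude mixed strategies. Bounding each layer by its norm leaves room for a gain of order $\sqrt L$ from spreading the drift over all layers. We show that this gain cannot be realized.

### 3.3 Classifier variance reduction

Let the binary mask $p$ select a set of whole layers, which we call *corrected*. We use the updates of [1], with the local SGD steps replaced by one implicit step. The control variates $c_i$ and $c$ start at zero, and each round performs

$$
\begin{aligned}
y_i&=x-\tau\big(\nabla f_i(y_i)+\lambda y_i-c_i+c\big),\\
c_i&\leftarrow c_i-c+\tau^{-1}p\odot(x-y_i),\\
x&\leftarrow\operatorname{avg}_iy_i,\qquad c\leftarrow\operatorname{avg}_ic_i .
\end{aligned}\tag{1}
$$

The step $\tau$ plays the role of $K\eta_l$, the number of local steps times their size. For $p=0$, this is FedProx. Consider

$$
\Phi=\operatorname{avg}_i\Big(f_i(y_i)+\frac\lambda2\|y_i\|^2+\frac1{2\tau}\|y_i-x\|^2\Big),\qquad x=\operatorname{avg}_iy_i,\tag{2}
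$$

on the subspace where $p\odot y_i=p\odot x$ for all $i$.

**Proposition 1.** Wherever the $f_i$ are differentiable, the fixed points of (1) correspond exactly to the stationary points of $\Phi$ on this subspace.

*Proof.* At a fixed point, $c=\tau^{-1}p\odot(x-y_i)$ for every $i$. Averaging gives $c=0$, so the constraint holds. The first line of (1) then reads $N\nabla_{y_i}\Phi=c_i$. The mean-zero tuples $(c_i)$ supported on the mask form the orthogonal complement of the subspace, so the point is stationary. Conversely, at a stationary point take $c_i=N\nabla_{y_i}\Phi$. ∎

### 3.4 Location of the drift

**Assumption 1 (standardized inputs).** $\mathbb Ez=0$ and $\mathbb Ezz^\top\preceq I$.

**Assumption 2 (realizability).** A network $x^*$ of the same depth and activation outputs the pooled posterior after the softmax. Each hidden layer of the trained network has at least $M$ more neurons than that of $x^*$.

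**Assumption 3 (multiclass skew).** $\operatorname{rank}\Sigma\ge2$.

With enough width, Assumption 2 covers Gaussian mixtures with a common covariance. For $\gamma<1$, it also covers every finite input space with positive posteriors. For Dirichlet label proportions and $N,M\ge3$, Assumption 3 holds almost surely, and so does $\bar b\neq0$.

Let $\Phi_0$ be the average of the clients' Bayes risks. We consider sequences of parameters with

$$
\lambda\tau\to0,\qquad \lambda^{L-1}/\tau\to0.\tag{3}
$$

For example, $\tau$ may be any fixed number while $\lambda\to0$. Feasible points along the sequence are *near-minimizers* if

$$
\Phi-\Phi_0\le(1+o(1))(\min\Phi-\Phi_0).
$$

The widths may vary along the sequence, and no constant below depends on them.

**Theorem 1 (condensation).** Suppose Assumptions 1–3 hold. Let $\ell$ be the last uncorrected layer, and suppose $\ell\in\{L,L-1\}$. Put $s=s_F$ if $\ell=L$, and $s=s_*$ if $\ell=L-1$. Under (3), every sequence of near-minimizers has the following properties.

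- **Drift:** $\;D_\ell\sim s^{2/L}(\lambda\tau)^{1-1/L}$, and $D_l/D_\ell\to0$ for every $l\ne\ell$.
- **Server model:** $\;\Pi g(x)\to g^*+\bar b$ in probability.
- **Features:** if $\ell=L$, the server's hidden layers followed by the classifier of client $i$ give centered logits that converge in probability to $g^*+b_i$.
- **Objective:** $\;\min\Phi-\Phi_0\sim\frac L2\,s^{2/L}(\lambda^{L-1}/\tau)^{1/L}$.

The server thus replaces the arithmetic mean of the label proportions by their normalized geometric mean. It makes no other error. Subtracting $\bar b$ from its logits makes it asymptotically Bayes optimal, and computing $\bar b$ takes one aggregation of $2M$ numbers.

Assumption 3 cannot be dropped. If $\Sigma$ has rank one, there are near-minimizers with all their drift in any prescribed uncorrected layer (Remark 1).

**Theorem 2 (transition).** Suppose Assumptions 1 and 2 hold and $\Sigma\ne0$.

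- **Below the transition:** for any mask and $\lambda\le1$, every minimizer satisfies
$$
\mathbb E\|g(y_i)-g(x)\|=O\big(\sqrt{\tau/\lambda^{L-1}}\big),\qquad f(x)-f(x^*)=O\big(\lambda+\sqrt{\tau/\lambda^{L-1}}\big).
$$
- **Above the transition:** if at least one layer is uncorrected and (3) holds, near-minimizers satisfy $\Pi g(y_i)\to g^*+b_i$ in probability for every $i$.

If all layers are corrected, (2) is the centralized objective for every $\tau$. A single uncorrected layer is therefore enough to make the difference between exact agreement and complete personalization.

### 3.5 Local minimizers and convergence

Call a neuron *idle* if its bias and its incoming and outgoing weights are zero at all clients. Let

$$
\rho_i=\mathbb E_i\operatorname{softmax}(g(y_i;z))-\pi_i,
$$

where $\mathbb E_i$ uses the inputs of client $i$. This is the error in that client's predicted label frequencies. Let $R$ be the covariance of the $\rho_i$ over clients, and put $\varepsilon^2=\lambda\tau/(1+\lambda\tau)$.

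**Theorem 3.** Suppose $\mathbb E\|z\|<\infty$.

- **Any depth:** consider a local minimizer of $\Phi$ with an idle neuron in the last hidden layer. If layer $L$ is uncorrected, then $\operatorname{tr}R\le\lambda^2+\lambda/\tau$. If layer $L-1$ is uncorrected, then $\|R\|_{\rm op}\le(1+N\varepsilon^2/2)^2(\lambda^2+\lambda/\tau)$. In either case, under Assumption 2 and $\Sigma\neq0$, the clients' centered logits cannot all converge to $g^*$ when $\lambda\to0$ and $\lambda/\tau\to0$.
- **Two layers:** for $L=2$ and any mask, every local minimizer with an idle neuron is a global minimizer.
- **Two linear layers:** let $L=2$, $\gamma=1$, $p=0$, $\|[z]\|\le\Lambda$ and $\tau\le1/(\sqrt2\Lambda)$. Write $W_2=(Z,\beta)$, where $\beta$ is the bias. If $X=\binom{Z}{W_1^\top}$ has full row rank at initialization, FedProx converges to a global minimizer of $\Phi$.

A Gaussian initialization of width at least $M+n+1$ has full row rank almost surely. In the last case, under Assumptions 1–3, Theorem 1 therefore describes the actual limit of training as $\lambda\to0$.

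## 4. Relation to the experiments

The experiments of [1] use explicit SGD and convolutional networks, so the comparison is qualitative.

**The classifier drifts most.** Figure 2 of [1] shows the largest drift diversity in the last layers. At a fixed point, the numerator of that statistic for layer $l$ is $ND_l$. Theorem 1 says that the classifier's share tends to one.

**Correcting the classifier increases the drift of the features.** This is seen in Figure 4 of [1]. By Theorem 1, the total drift grows asymptotically by the factor $(s_*/s_F)^{2/L}>1$.

**The benefit of the correction is a constant factor.** To leading order, correcting the classifier changes the optimal value of (2) as much as dividing $\tau$ by $s_*^2/s_F^2$. This effective rank of the label skew lies between $1$ and $\min(N,M)-1$. Our theorems do not address the speed-ups reported after a fixed number of rounds.

## 5. Conclusion

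A deep network can amplify a small difference in one layer into a large difference in its output. At minimizers of the proximal objective, this lets every client reach its own Bayes classifier once $\tau\gg\lambda^{L-1}$. Under multiclass label skew, the cheapest place for that difference is the classifier, and the next cheapest is the layer before it.

Three questions remain open: whether the same selection holds for explicit local SGD, whether training reaches the global minimizers at greater depth, and where the drift goes when two or more final layers are corrected.

# Appendix

## A. Technicalities

Constants may depend on $N$, $L$, the data and $x^*$. Negative powers of $\Sigma$ are taken on its range. We write $o_P(1)$ for a term that tends to zero in probability.

### A.1 Implications of the assumptions

With $\varepsilon^2=\lambda\tau/(1+\lambda\tau)$, the objective is

$$
\Phi=\operatorname{avg}_if_i(y_i)+\frac\lambda2\sum_{l=1}^LB_l,\qquad B_l=\|W_l\|^2+\varepsilon^{-2}D_l.\tag{4}
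$$

It is continuous and coercive, so minimizers exist. Condition (3) gives $\varepsilon\to0$ and $\lambda\varepsilon^{-2/L}\to0$.

Assumption 1 gives $\mathbb E[z][z]^\top\preceq I$. Hence every matrix $U$ satisfies

$$
\mathbb E\|U[z]\|^2\le\|U\|^2.\tag{5}
$$

### A.2 Some technical lemmas

**Lemma 1.** Under Assumption 2, if $\operatorname{avg}_if_i(y_i)\to\Phi_0$, then $\Pi g(y_i)\to g^*+b_i$ in probability for every $i$.

*Proof.* The excess risk of client $i$ is the expected KL divergence from $\operatorname{softmax}(g^*+b_i)$ to $\operatorname{softmax}(g(y_i))$. The client's input law has a density with respect to $P$ that is bounded above and away from zero. By Pinsker's inequality, the softmax outputs converge in probability. Their limit has positive entries, and $\Pi g=\Pi\log\operatorname{softmax}(g)$, so the continuous mapping theorem applies. ∎

**Lemma 2.** If $\|\operatorname{avg}_i\psi_i\psi_i^\top\|_{\rm op}\le\kappa^2$, then for all $U$ and $e_i$,

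$$
|\operatorname{avg}_i\langle\psi_i,Ue_i\rangle|\le\kappa\|U\|\,(\operatorname{avg}_i\|e_i\|^2)^{1/2}.
$$

*Proof.* We have $\operatorname{avg}_i\|U^\top\psi_i\|^2\le\kappa^2\|U\|^2$. Apply Cauchy–Schwarz. ∎

We also use the following result of [25, Theorem 3.2]. Let $F$ be real analytic and let $(x^r)$ be bounded. Suppose that, for some $c_0>0$,

$$
F(x^r)-F(x^{r+1})\ge c_0\|\nabla F(x^r)\|\,\|x^{r+1}-x^r\|,
$$

and that $F(x^{r+1})=F(x^r)$ implies $x^{r+1}=x^r$. Then $(x^r)$ converges.

## B. Proofs of Theorems 1 and 2

We first construct a cheap point at which every client is Bayes optimal. We then show that nothing is cheaper to leading order, and analyse the case of equality.

### B.1 The upper bound

**Lemma 3.** Suppose Assumption 2 holds, $\Sigma\neq0$, and layer $\ell$ is uncorrected. Put $s=s_F$ if $\ell=L$ and $s=s_*$ otherwise, and let $a=(s/\varepsilon)^{1/L}$. There is a feasible point with drift only in layer $\ell$, at which every client is Bayes optimal and $\sum_lB_l=O(a^2)$. If $\ell\ge L-1$ or $\operatorname{rank}\Sigma=1$, then $\sum_lB_l=La^2+O(1)$.

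*Proof.* Embed $x^*$ at all clients, at cost $O(1)$. Using the spare neurons, build a shared chain through layers $1,\dots,\ell-1$. Its first neuron has bias $a$, and each later neuron reads the previous one with weight $a$. The chain outputs $a^{\ell-1}$ and adds $a^2$ to each of $B_1,\dots,B_{\ell-1}$. For $\ell=1$, use the constant input instead.

*Case $\ell=L$.* Client $i$ reads the chain with weights $\delta_i/a^{L-1}$. This adds $s_F^2/(\varepsilon^2a^{2L-2})=a^2$ to $B_L$. Add $\bar b$ to the shared output bias.

*Case $\ell<L$.* Let $k=\operatorname{rank}\Sigma\le M-1$, and let the columns of $Y$ be an orthonormal basis of the range of $\Sigma$. Put

$$
Q=\Sigma^{1/4}Y,\qquad u_i=Y^\top\Sigma^{-1/4}\delta_i.
$$

Then $Qu_i=\delta_i$, $\operatorname{avg}_iu_i=0$ and $\|Q\|^2=\operatorname{avg}_i\|u_i\|^2=s_*$. Fix $m_0$ such that every $u_i+m_0\mathbf 1$ has nonnegative entries.

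In layer $\ell$, let $k$ neurons of client $i$ read the chain with weights $\varepsilon a(u_i+m_0\mathbf 1)/\sqrt{s_*}$. This adds $a^2+O(\varepsilon^2a^2)=a^2+O(1)$ to $B_\ell$. Pass their output through the shared matrix $aI_k$ in each of layers $\ell+1,\dots,L-1$, and through $aQ/\sqrt{s_*}$ in layer $L$. These cost $ka^2$ and $a^2$ respectively.

All these activations are nonnegative, so the contribution to the logits is $\delta_i+m_0Q\mathbf 1$. Add $\bar b-m_0Q\mathbf 1$ to the shared output bias.

In both cases, client $i$ has centered logits $g^*+b_i$. ∎

**Proof of Theorem 2.** Above the transition, Lemma 3 and (4) give $\min\Phi-\Phi_0=O(\lambda\varepsilon^{-2/L})\to0$. Lemma 1 gives the claim.

Below the transition, placing all clients at $x^*$ gives $\min\Phi\le f(x^*)+O(\lambda)$. Hence $B_l=O(1/\lambda)$ at a minimizer. All layer norms are then $O(\lambda^{-1/2})$, and $\|W_{l,i}-W_l\|=O(\varepsilon\lambda^{-1/2})$. Replacing the layers one at a time gives

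$$
\|g(y_i;z)-g(x;z)\|=O(\varepsilon\lambda^{-L/2})\,\|[z]\|.
$$

Since $\varepsilon\le\sqrt{\lambda\tau}$, the first bound follows. Cross-entropy is Lipschitz in the logits, and $\operatorname{avg}_if_i(y_i)\le\min\Phi$. This gives the second bound. ∎

### B.2 Propagation of disagreement

Fix a sequence of near-minimizers as in Theorem 1. Let $a=(s/\varepsilon)^{1/L}$ and $\eta=a^{-1/8}$, so that $\eta\to0$ and $\varepsilon=O(\eta^{16})$. Put

$$
\hat B_l=\max(B_l,a),\qquad A=\prod_l\hat B_l^{1/2}.
$$

Lemma 3, equation (4) and the AM–GM inequality give

$$
\sum_l\hat B_l\le(1+o(1))La^2,\qquad A\varepsilon\le(1+o(1))s.\tag{6}
$$

Write

$$
W_{l,i}=\hat B_l^{1/2}(U_l+\varepsilon V_{l,i}),\qquad \operatorname{avg}_iV_{l,i}=0.
$$

With $\mu_l=\|U_l\|$ and $\nu_l^2=\operatorname{avg}_i\|V_{l,i}\|^2$, we have

$$
\mu_l^2+\nu_l^2\le1,\qquad D_l=\varepsilon^2\hat B_l\nu_l^2.\tag{7}
$$

Let $t_l=(\hat B_1\cdots\hat B_l)^{-1/2}$, which is at most $\eta^4$. Define rescaled activations by $h_0=h_{0,i}=[z]$ and, for $1\le l<L$,

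$$
h_l=\big(\sigma(U_lh_{l-1}),\,t_l\big),\qquad h_{l,i}=\big(\sigma((U_l+\varepsilon V_{l,i})h_{l-1,i}),\,t_l\big).
$$

Positive homogeneity of $\sigma$ gives

$$
g(x)=AU_Lh_{L-1},\qquad g(y_i)=A(U_L+\varepsilon V_{L,i})h_{L-1,i}.
$$

Finally, define

$$
q^2=\|U_1h_0\|^2+\operatorname{avg}_i\|V_{1,i}h_0\|^2+\eta^4.
$$

Then $t_l\le\eta^2q$, and (5) gives $\mathbb Eq^2\le1+\eta^4$.

**Lemma 4 (propagation).** For small $\eta$ and every input, there are scalars $\alpha_{l,i}=1+O(\varepsilon/\eta)$ and vectors $d_{l,i},e_{l,i},e'_{l,i}$ with the following properties. The constants depend only on $N$ and $L$.

1. For $l\le L$,
$$
(U_l+\varepsilon V_{l,i})h_{l-1,i}=\alpha_{l,i}(U_lh_{l-1}+\varepsilon d_{l,i}).
$$
2. We have $d_{1,i}=V_{1,i}h_0$. For $l\ge2$,
$$
d_{l,i}=U_le'_{l-1,i}+V_{l,i}h_{l-1}+\varepsilon V_{l,i}e'_{l-1,i},
$$
where $\|e'_{l-1,i}\|\le(1+O(\eta))\|e_{l-1,i}\|$ and $e'_{L-1,i}=e_{L-1,i}$.
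3. For $l<L$,
$$
\|U_lh_{l-1}\|^2+\operatorname{avg}_i\|d_{l,i}\|^2\le(1+O(\eta))q^2.
$$
4. For $l<L$,
$$
\begin{aligned}
\|h_l\|^2+\operatorname{avg}_i\|e_{l,i}\|^2&\le(1+O(\eta))q^2,\\
\|(d_{l,i},0)-e_{l,i}\|^2&\le\|d_{l,i}\|^2-\|e_{l,i}\|^2+O(\eta q^2).
\end{aligned}
$$

*Proof.* For $l=1$, properties 1–3 hold with $\alpha_{1,i}=1$. Suppose they hold for some $l<L$.

*The activation.* Define $e_{l,i}$ by $h_{l,i}=\alpha_{l,i}(h_l+\varepsilon e_{l,i})$. By homogeneity, its coordinates other than the last form the vector

$$
\varepsilon^{-1}\big(\sigma(U_lh_{l-1}+\varepsilon d_{l,i})-\sigma(U_lh_{l-1})\big).
$$

Each is the corresponding coordinate of $d_{l,i}$ times a number $u\in[0,1]$. The last coordinate is $t_l(\alpha_{l,i}^{-1}-1)/\varepsilon=O(\eta q)$. Property 4 follows from property 3, $|\sigma(t)|\le|t|$ and $(1-u)^2\le1-u^2$.

*Removing the parallel component.* Write $h=h_l$, $e_i=e_{l,i}$, $U=U_{l+1}$ and $V_i=V_{l+1,i}$. Property 4 gives $\|e_i\|=O(q)$.

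If $l+1=L$ or $\|h\|<\eta q$, put $e_i'=e_i$ and $\alpha_{l+1,i}=\alpha_{l,i}$.

Otherwise write $e_i=\beta_ih+e_i^\perp$ with $e_i^\perp\perp h$. Then $|\beta_i|=O(1/\eta)$, and we put

$$
e_i'=\frac{e_i^\perp}{1+\varepsilon\beta_i},\qquad \alpha_{l+1,i}=(1+\varepsilon\beta_i)\alpha_{l,i}.
$$

In both cases, $h_{l,i}=\alpha_{l+1,i}(h+\varepsilon e_i')$. Multiplying by $U+\varepsilon V_i$ proves properties 1 and 2 at $l+1$.

*The linear map.* Suppose $l+1<L$. Put $H=\|h\|$, $S^2=\operatorname{avg}_i\|e_i'\|^2$, $\mu=\mu_{l+1}$ and $\nu=\nu_{l+1}$. We know that $H^2+S^2\le(1+O(\eta))q^2$.

If $H\ge\eta q$, let $m=\|Uh\|/H$. The restriction of $U$ to $h^\perp$ has norm at most $\sqrt{\mu^2-m^2}$, and $e_i'\perp h$. The triangle inequality, Cauchy–Schwarz and (7) give

$$
\begin{aligned}
\|Uh\|^2+\operatorname{avg}_i\|Ue_i'+V_ih\|^2
&\le m^2H^2+\big(\sqrt{\mu^2-m^2}\,S+\nu H\big)^2\\
&\le m^2H^2+(1-m^2)(S^2+H^2)\\
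&\le H^2+S^2.
\end{aligned}
$$

If $H<\eta q$, the same left side is at most $\eta^2q^2+(\mu S+\nu H)^2\le\eta^2q^2+H^2+S^2$.

The remaining term $\varepsilon V_ie_i'$ has norm $O(\varepsilon q)$. This proves property 3 at $l+1$. ∎

### B.3 The equality case

**Lemma 5 (selection).** Fix $l\le L$ and $\kappa\le1$. Let the vectors $\psi_i$ be independent of $z$ and satisfy

$$
\operatorname{avg}_i\|\psi_i\|^2\le1,\qquad \|\operatorname{avg}_i\psi_i\psi_i^\top\|_{\rm op}\le\kappa^2.
$$

Then $\Gamma=\mathbb E|\operatorname{avg}_i\langle\psi_i,d_{l,i}\rangle|$ is at most $1+o(1)$. If $\kappa<1$ and $\Gamma\to1$, then $\nu_l\to1$, $\mu_l\to0$, and $\nu_m\to0$ for all $m<l$.

*Proof.* For $l=1$, (5) gives $\Gamma\le\nu_1$, and the claims follow from (7).

For $l\ge2$, put $\bar H^2=\mathbb E\|h_{l-1}\|^2$ and $\bar S^2=\mathbb E\operatorname{avg}_i\|e'_{l-1,i}\|^2$. Lemma 4 gives $\bar H^2+\bar S^2\le1+o(1)$. Lemmas 2 and 4 give

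$$
\Gamma\le\kappa\mu_l\bar S+\nu_l\bar H+o(1)\le1-(1-\kappa)\mu_l\bar S+o(1).
$$

This proves the first claim. If $\kappa<1$ and $\Gamma\to1$, then $\mu_l\bar S\to0$, and therefore $\nu_l\bar H\to1$.

By (5) and the definition of $h_{l-1}$, we have $\bar H\le\prod_{m<l}\mu_m+o(1)$. Thus $\nu_l\to1$ and $\mu_m\to1$ for all $m<l$. Now apply (7). ∎

### B.4 Proof of Theorem 1

Property 1 of Lemma 4 at $l=L$ says

$$
g(y_i)/\alpha_{L,i}=g(x)+A\varepsilon d_{L,i}.
$$

By Theorem 2 and $\alpha_{L,i}\to1$,

$$
\Pi g(x)+A\varepsilon\,\Pi d_{L,i}=g^*+b_i+o_P(1).\tag{8}
$$

Let $\omega_i\in\mathbf 1^\perp$ be uniformly bounded, independent of $z$, and of mean zero over clients. Pairing (8) with $\omega_i$ cancels the common terms and gives

$$
A\varepsilon\operatorname{avg}_i\langle\omega_i,d_{L,i}\rangle=\operatorname{avg}_i\langle\omega_i,\delta_i\rangle+o_P(1).
$$

Restricting the expectation to an event of probability $1-o(1)$ yields

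$$
A\varepsilon\,\mathbb E|\operatorname{avg}_i\langle\omega_i,d_{L,i}\rangle|\ge\operatorname{avg}_i\langle\omega_i,\delta_i\rangle-o(1).\tag{9}
$$

**Uncorrected classifier ($\ell=L$).** Take $\omega_i=\psi_i=\delta_i/s_F$. Lemma 5 applies at $l=L$ with $\kappa^2=\|\Sigma\|_{\rm op}/\operatorname{tr}\Sigma$, which is less than one by Assumption 3.

Inequality (9) gives $A\varepsilon\Gamma\ge s_F-o(1)$. Together with (6) and $\Gamma\le1+o(1)$, this forces $A\varepsilon\to s_F$ and $\Gamma\to1$. Hence $\nu_L\to1$, $\mu_L\to0$, and $\nu_m\to0$ for $m<L$.

Property 2 of Lemma 4 now gives

$$
d_{L,i}=V_{L,i}h_{L-1}+o_P(1).\tag{10}
$$

In particular, $\operatorname{avg}_id_{L,i}=o_P(1)$.

**Corrected classifier ($\ell=L-1$).** Here $V_{L,i}=0$ and $d_{L,i}=U_Le_i$, where $e_i=e_{L-1,i}$. Write $d_i=(d_{L-1,i},0)$.

*Step 1: the norm bounds are tight.* Take $\omega_i=\Sigma^{-1/2}\delta_i$ and $\psi_i=U_L^\top\omega_i$. Then $\operatorname{avg}_i\langle\omega_i,\delta_i\rangle=s_*$ and $\operatorname{avg}_i\psi_i\psi_i^\top\preceq U_L^\top U_L$. In particular, $\operatorname{avg}_i\|\psi_i\|^2\le1$. Lemma 4 gives

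$$
\mathbb E|\operatorname{avg}_i\langle\psi_i,e_i\rangle|\le(\mathbb E\operatorname{avg}_i\|e_i\|^2)^{1/2}\le1+o(1).
$$

By (6) and (9), we have $A\varepsilon\to s_*$, and both expectations tend to one.

*Step 2: the last activation is asymptotically linear on the disagreement.* Property 3 gives $\mathbb E\operatorname{avg}_i\|d_i\|^2\le1+o(1)$. Property 4 and Step 1 therefore give

$$
\mathbb E\operatorname{avg}_i\|d_i-e_i\|^2\to0.\tag{11}
$$

Consequently $\mathbb E|\operatorname{avg}_i\langle\psi_i,d_i\rangle|\to1$.

*Step 3: the classifier is not close to rank one.* Let $\varsigma>0$ be the second eigenvalue of $\Sigma$. In the span of two leading eigenvectors of $\Sigma$, choose a unit vector $w$ orthogonal to a leading left singular vector of $U_L$. Then $w^\top\Sigma w\ge\varsigma$. Apply (9) to the vectors $\langle w,\delta_i\rangle w/\sqrt{w^\top\Sigma w}$. Cauchy–Schwarz gives

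$$
\sqrt\varsigma-o(1)\le A\varepsilon\,\|U_L^\top w\|\,(1+o(1)).
$$

Since $\|U_L\|_{\rm op}^2+\|U_L^\top w\|^2\le\|U_L\|^2\le1$, we obtain

$$
\|U_L\|_{\rm op}^2\le1-\varsigma/s_*^2+o(1).
$$

*Step 4: selection.* Delete the last coordinate of each $\psi_i$ from Step 1. By Steps 2 and 3, Lemma 5 applies at $l=L-1$ with a fixed $\kappa<1$ and $\Gamma\to1$. Hence $\nu_{L-1}\to1$, $\mu_{L-1}\to0$, and $\nu_m\to0$ for $m<L-1$.

Property 2 gives $\operatorname{avg}_id_i=o_P(1)$, and this average is exactly zero if $L=2$. By (11), $\operatorname{avg}_id_{L,i}=o_P(1)$ in this case too.

**The final statements.** In both cases $A/a^L\to1$. Together with (6), the equality case of AM–GM gives $\hat B_l/a^2\to1$ for every $l$. So $B_l=\hat B_l$ eventually, and (7) gives

$$
D_l=(1+o(1))\,\varepsilon^2a^2\nu_l^2,\qquad \varepsilon^2a^2\sim s^{2/L}(\lambda\tau)^{1-1/L}.
$$

This proves the statement on the drift.

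Averaging (8) over clients gives $\Pi g(x)=g^*+\bar b+o_P(1)$.

For $\ell=L$, the server's hidden layers followed by the classifier of client $i$ output $g(x)+A\varepsilon V_{L,i}h_{L-1}$. Equations (8) and (10) prove the statement on the features.

Finally, at exact minimizers, (4) gives $\min\Phi-\Phi_0\ge(1-o(1))\lambda La^2/2$. Lemma 3 gives the matching upper bound. ∎

**Remark 1.** The bound $A\varepsilon\ge s_F-o(1)$ used only the first claim of Lemma 5, which needs no rank assumption. If $\operatorname{rank}\Sigma=1$, then $s_*=s_F$, and Lemma 3 attains this bound with its drift in any uncorrected layer. All these points are near-minimizers.

## C. Proof of Theorem 3

### C.1 Any depth

Give the idle neuron of client $i$ bias $\sqrt t\,\beta_i$, with $\beta_i\ge0$, and outgoing weights $\sqrt t\,w_i$. This adds the constant $t\beta_iw_i$ to the client's logits. Bars below denote means over clients. By (4), local minimality as $t\downarrow0$ implies, for every feasible choice,

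$$
\operatorname{avg}_i\beta_i\langle\rho_i,w_i\rangle+\frac\lambda2\Big(\bar\beta^2+\|\bar w\|^2+\varepsilon^{-2}\operatorname{avg}_i\big((\beta_i-\bar\beta)^2+\|w_i-\bar w\|^2\big)\Big)\ge0.
$$

We may assume $R\ne0$.

If layer $L$ is uncorrected, take $\beta_i=1$ and $w_i=-\varepsilon(\rho_i-\bar\rho)/\sqrt{\operatorname{tr}R}$. This gives $\varepsilon\sqrt{\operatorname{tr}R}\le\lambda$.

If layer $L-1$ is uncorrected, let all $w_i$ equal a leading unit eigenvector $w$ of $R$, with its sign chosen so that $\langle\bar\rho,w\rangle\le0$. Put

$$
\phi_i=\langle\rho_i-\bar\rho,w\rangle/\|R\|_{\rm op}^{1/2},\qquad \beta_i=\varepsilon(\sqrt N-\phi_i).
$$

The $\phi_i$ have mean zero and mean square one, so $\beta_i\ge0$. This choice gives $\varepsilon\|R\|_{\rm op}^{1/2}\le\lambda(1+N\varepsilon^2/2)$.

Both stated bounds follow from $\lambda^2/\varepsilon^2=\lambda^2+\lambda/\tau$.

Now suppose that all clients converge to $g^*$, and let $v=\operatorname{softmax}(g^*)$. The input law of client $i$ has density $\langle\pi_i/\bar\pi,v\rangle$ with respect to $P$. Bounded convergence gives

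$$
\rho_i\to-\mathbb E\big(\operatorname{diag}v-vv^\top\big)\,(\pi_i/\bar\pi).
$$

The kernel of this matrix is spanned by $\mathbf 1$, so clients with different $\pi_i$ have different limits. This contradicts $R\to0$. ∎

### C.2 Two layers

We follow the argument of [23]. Let $\theta_k$ collect the parameters of hidden neuron $k$ at all clients, and let $\beta$ collect the output biases. Linearize cross-entropy in the logits at the given point. By convexity, this gives a lower bound on $\Phi$ that is tight there, of the form

$$
\text{constant}+\sum_kJ(\theta_k')+J_0(\beta').\tag{12}
$$

Here $J$ is positively homogeneous of degree two, and $J_0$ is a convex quadratic.

Rescaling neuron $k$ shows that $J(\theta_k)=0$. Varying $\beta$ shows that it minimizes $J_0$ among feasible biases. Replacing the idle neuron by $\sqrt t\,\theta$ shows that $J(\theta)\ge0$ for every feasible $\theta$. The point therefore minimizes (12), and hence it minimizes $\Phi$. ∎

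### C.3 Two linear layers

The logits are a matrix applied to $[z]$. Let $G_i$ be the gradient of the loss of client $i$ with respect to that matrix, and put

$$
\mathcal G_i=\begin{pmatrix}0&G_i\\G_i^\top&0\end{pmatrix}.
$$

At every model, $\|\mathcal G_i\|_{\rm op}\le\sqrt2\Lambda\le1/\tau$.

*Convergence.* The Hessian of $f_i$ is the sum of a positive semidefinite term and a term bounded below by $-\|\mathcal G_i\|_{\rm op}I$. Each local problem is therefore $\lambda$-strongly convex. Since the inputs are bounded, $f_i$ is analytic. By the implicit function theorem, so are the local solutions and

$$
F(x)=\operatorname{avg}_i\min_y\Big(f_i(y)+\frac\lambda2\|y\|^2+\frac1{2\tau}\|y-x\|^2\Big).
$$

The function $F$ is coercive. A round of FedProx satisfies

$$
x^{r+1}=x^r-\tau\nabla F(x^r),\qquad F(x^{r+1})\le F(x^r)-\frac1{2\tau}\|x^{r+1}-x^r\|^2.
$$

By the result quoted in A.2, the iterates converge to a fixed point.

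*A spectral bound at the limit.* The local optimality conditions give

$$
X^{r+1}=T_rX^r,\qquad T_r=\operatorname{avg}_i\big((1+\lambda\tau)I+\tau\mathcal G_i^r\big)^{-1}\succ0,
$$

where $\mathcal G_i^r$ is evaluated at the local solution of round $r$. These matrices converge to some $T\succ0$. The sequence $X^r$ is bounded and $X^0$ has full row rank, so the invertible products $T_{r-1}\cdots T_0$ are bounded.

Suppose the largest eigenvalue $\chi_1$ of $T$ exceeds one. Let $\chi_2<\chi_1$ be the next distinct eigenvalue, or zero if there is none. Split a vector as $w=w_++w_-$, along the top eigenspace and its complement. If $\|w_-\|\le\|w_+\|$ and $\|T_r-T\|_{\rm op}\le\iota$, then

$$
\|(T_rw)_+\|\ge(\chi_1-2\iota)\|w_+\|,\qquad \|(T_rw)_-\|\le(\chi_2+2\iota)\|w_+\|.
$$

For small $\iota$, the cone $\|w_-\|\le\|w_+\|$ is thus invariant and uniformly expanding from some round on. By invertibility, the product up to that round maps some nonzero vector into the cone. This contradicts boundedness, so $T\preceq I$.

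*Global optimality.* Form the lower bound (12) at the limit. Stationarity gives $J(\theta_k)=0$ for every neuron and shows that $\beta$ minimizes $J_0$. For any neuron with client copies $\vartheta_1,\dots,\vartheta_N$ and mean $\bar\vartheta$,

$$
J=\operatorname{avg}_i\Big(\frac12\vartheta_i^\top(\mathcal G_i+\lambda I)\vartheta_i+\frac1{2\tau}\|\vartheta_i-\bar\vartheta\|^2\Big)\ge\frac1{2\tau}\bar\vartheta^\top(I-T)\bar\vartheta\ge0.
$$

The first inequality minimizes each summand over $\vartheta_i$ with $\bar\vartheta$ held fixed. As in C.2, the limit minimizes (12), and hence it minimizes $\Phi$. ∎
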